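# Sheltered Reordering: Optimal Endurance of Stacked Parallelism under Workload-Dependent Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

SPARe masks failures in data-parallel training by storing $r$ shards on each of $N$ groups and reordering their execution. It endures about $\mu=\Gamma(1+1/r)N^{1-1/r}$ failures, and needs $r\approx\log_2N$ to outlive half of its groups. We determine how far these figures can be improved when a group that computes $\ell$ shards per step fails at rate $\alpha+(1-\alpha)\ell$. SPARe loads all groups equally, so its failure counts are the same for every $\alpha\in[0,1]$. Our controllers instead idle the spare hosts of endangered shards.

For fixed $r\ge3$ and $\alpha\le1/2$, we find the exact leading constant of the best expected lifetime over all placements and controllers. Two stacks suffice, and at $\alpha=0$ they endure $((r-1)!)^{1/r}\mu$ failures. For $r\to\infty$, every $\alpha$, and every fixed budget of $s\ge2$ stacks, we find the best lifetime within a factor $1+o(1)$ and attain it on SPARe's own placement. At $\alpha=0$, the redundancy necessary and sufficient to outlive a fixed fraction $\varphi<1-1/s$ of the groups is $(1+o(1))\ln N/((1-\varphi)\ln\ln N)$. All results are asymptotic in $N$ and do not count patch computes.

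## 1 Introduction

On clusters of 100k or more GPUs, a global restart can take longer than the time between failures. Lee et al. (2026) proposed SPARe to make restarts rare. Each of $N$ model-parallel groups stores $r$ of the $N$ data shards. After a failure, a controller reorders the survivors' stacks so that every shard is still computed within the first few. A restart is needed only at a *wipe-out*, when some shard loses all its hosts. The expected number of failures until then is asymptotically

$$\mu(N,r)=\Gamma(1+1/r)\,N^{1-1/r}.\tag{1}$$

Solving $\mu\approx N/2$ gives their recommended redundancy $r\approx\log_2N$.

In this analysis the controller has no influence on which group fails next. However, it decides which groups work, and field studies have linked failure rates to workload (Iyer et al., 1986; Schroeder & Gibson, 2006). If part of the hazard comes from computation, reordering can move that part away from the groups whose loss would hurt most. The total hazard cannot be moved away, because every shard must be computed in every step.

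We solve the resulting control problem asymptotically for failure rates that are affine in the load. The parameter $\alpha$ is the failure rate of an idle group relative to a group computing one shard. Our contributions are:

- **Fixed redundancy.** For fixed $r\ge3$, a two-stack controller on a placement without short cycles multiplies (1) by $\prod_{j<r}(\alpha+(1-\alpha)/j)^{-1/r}$. For $\alpha\le1/2$, no placement and controller lives asymptotically longer, with any number of stacks (Theorem 4.1).
- **Growing redundancy.** For $r\to\infty$, every $\alpha$, and a fixed stack budget, we give a formula for the optimal lifetime. It is attained on every regular placement in which two shards share at most one host, including SPARe's (Theorem 4.2).
- **Minimal redundancy.** With three stacks, the redundancy needed to outlive half of the groups is asymptotically $\log_2N$ at $\alpha=1$, $\frac12\log_2N$ at $\alpha=\frac12$, and $2\ln N/\ln\ln N$ at $\alpha=0$. With two stacks, the same constants arise as the failed fraction approaches one half (Theorem 4.3).

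## 2 Background

### 2.1 Stacked Parallelism

A *placement of redundancy $r$* gives each shard type $i\in[N]$ a nonempty host set $H_i\subseteq[N]$. Each group $w$ stores the types $T_w=\{i:w\in H_i\}$, and we require $|T_w|\le r$. The placement does not change during a run.

A placement is *regular* if $|H_i|=|T_w|=r$ for all $i$ and $w$. It is *linear* if $|H_i\cap H_j|\le1$ for $i\ne j$. SPARe's cyclic Golomb-ruler placement is both (Lee et al., 2026, App. B.1). The *girth* of a placement is that of its bipartite type–group graph.

Let $U_t$ be the set of survivors at time $t$. Write $k_t=N-|U_t|$ and $m_i(t)=|H_i\cap U_t|$. Fix an integer stack budget $s\ge2$. A *schedule* is a family $y_{iw}\in[0,1]$, supported on $w\in H_i\cap U_t$, with

$$\sum_w y_{iw}\ge1\ \text{ for every type } i,\qquad \ell_w:=\sum_i y_{iw}\le s\ \text{ for every group } w.$$

It is *exact* if $\sum_wy_{iw}=1$ for every $i$. Integral schedules correspond to stack orders. Our upper bounds allow fractional schedules, and Lemma 3.1 makes our constructions integral.

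A *controller* chooses the current schedule from the history, possibly at random. The *lifetime* $L$ is the first time at which no schedule exists, whether through a wipe-out or a lack of stacks. All processes are stopped at $L$.

### 2.2 Workload-Dependent Failures

Let $\alpha\in[0,1]$ and $\beta=1-\alpha$. A surviving group $w$ fails at rate

$$h_w=\alpha+\beta\ell_w.\tag{2}$$

Failures are permanent, and reordering is instantaneous. Before time $L$ the total failure rate satisfies

$$\sum_{w\in U_t}h_w\ge N-\alpha k_t,\tag{3}$$

with equality for exact schedules. Under any exact controller, the failed fraction therefore follows the curve

$$x(t)=\frac{1-e^{-\alpha t}}{\alpha},\qquad\text{with inverse}\qquad \tau(y)=-\frac{\ln(1-\alpha y)}{\alpha}$$

(Lemma A.2). At $\alpha=0$, both functions are the identity.

We take the lifetime as the objective, since a controller could inflate its failure count by doing useless work. For exact controllers the curve $x$ converts one measure into the other.

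### 2.3 Equal Loads: The Baseline

Patch computes aside, all survivors in SPARe compute the same number of stacks. Their rates (2) are then equal, and the groups fail in uniformly random order. Thus (1) is SPARe's failure count for every $\alpha$. At $\alpha=1$ the order is uniform under every controller.

## 3 Sheltered Reordering

The question behind our controllers is:

> *How much longer can a run last if reordering also chooses where the hazard falls?*

### 3.1 Key Ideas

The *exposure* of type $i$ is the rate at which it loses hosts. Those hosts must carry at least the type's own load, so

$$e_i:=\sum_{w\in H_i\cap U_t}h_w\ \ge\ a_{m_i},\qquad\text{where } a_m:=\alpha m+\beta.\tag{4}$$

Equality holds if the hosts compute type $i$ once and nothing else. This cannot hold for all types when $\alpha<1$, since a regular placement starts with average exposure at least $r$. However, the first wipe-out comes from a type that loses hosts unusually fast, and such types are rare. We therefore proceed as follows:

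- *Flag* a type once it has lost unusually many hosts.
- *Shelter* its surviving hosts by moving other work off them.
- Spread the displaced work over the unsheltered groups.

### 3.2 Algorithm Flow

A surviving group is *sheltered* if it hosts a flagged type. Both algorithms run at time zero and after every failure. If a rule fails to produce a schedule, the controller uses any exact schedule instead. Two groups are adjacent if they share a type, and distances refer to this adjacency.

**Algorithm 1 (fixed $r$; regular placement of girth at least 8).**

1. Divide the failed groups into *clusters*, the components of the relation "distance at most 4".
2. For a cluster $\{w\}$, flag all types in $T_w$. For a larger cluster contained in some $H_i$, flag only $i$. For any other cluster, flag nothing. Earlier flags are discarded.
3. Split each flagged type evenly among its surviving hosts.
4. Split each other type evenly among its unsheltered surviving hosts.

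**Algorithm 2 (growing $r$; regular linear placement; parameter $\varepsilon$).** Put $D=\lceil r^{0.9}\rceil$ and $\pi(t)=1-x((1+\varepsilon/2)t)$.

1. Flag type $i$ permanently as soon as $m_i(t)\le r\pi(t)-D$.
2. Give each flagged type to one surviving host. If possible, choose one that hosts no other flagged type.
3. Split each other type evenly among its unsheltered surviving hosts.

Since $\pi$ decreases, new flags appear only at failures. Neither algorithm actually needs to split shards.

**Lemma 3.1 (Rounding).** *For every exact controller that changes its schedule only at failures, there is an exact integral controller whose failure history has the same law.*

*Proof.* Exact schedules form a bipartite transportation polytope with integer capacities, so its vertices are integral. After each failure, draw a vertex whose mean is the desired schedule. By (3), the waiting time until the next failure is exponential with rate $N-\alpha k$, whatever vertex is drawn. The next group to fail is $w$ with probability $\mathbb E h_w/(N-\alpha k)$. Since (2) is affine, this equals the probability under the fractional schedule. ∎

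## 4 Theoretical Analysis

We answer three questions:

- What is the longest possible lifetime at fixed redundancy?
- What is it when the redundancy grows with $N$?
- What is the least redundancy that outlives a given fraction of the groups?

### 4.1 Optimal Lifetime

**Theorem 4.1 (Fixed Redundancy).** *Fix $r\ge3$, $s\ge2$, $\alpha\in[0,1]$ and $z>0$, and let $N\to\infty$. Put*

$$C=\prod_{j=1}^{r-1}\Big(\alpha+\frac{1-\alpha}{j}\Big).$$

*(a) On every regular placement of girth at least 8, Algorithm 1 has*
$$\Pr(L>zN^{-1/r})\ge e^{-Cz^r}-o(1).$$
*Both $N\,\mathbb EL$ and the expected failure count are at least $(1-o(1))C^{-1/r}\mu(N,r)$.*

*(b) Suppose that $\alpha\le1/2$, or that no two types have the same host set. Then every controller, on every such placement of redundancy $r$, has*
$$\Pr(L>zN^{-1/r})\le e^{-Cz^r}+o(1)$$
*and $N\,\mathbb EL\le(1+o(1))C^{-1/r}\mu(N,r)$.*

*For $\alpha\le1/2$, the optimum over all placements and controllers is therefore*

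$$\boxed{\ \sup N\,\mathbb EL=(1+o(1))\,C^{-1/r}\,\mu(N,r).\ }$$

*Proof outline.* Under Algorithm 1, a type with no other failures nearby loses its hosts at rates $r,a_{r-1},\dots,a_1$. Their product is $C\,r!$, and Poisson approximation gives (a). For (b), the first rate is forced on average by (3), and the others by (4). When $\alpha\le1/2$, repeating a host set raises its exposure enough to cancel the benefit of having fewer sets. The full proof is in App. A.2. ∎

Placements as in (a) exist for all large $N$. For fixed $r$, a random $r$-regular bipartite graph has girth at least 8 with probability tending to a positive constant (McKay et al., 2004).

For growing $r$, let $E_1,E_2,\dots$ be independent exponential variables with rates $a_1,a_2,\dots$. Define

$$q_m(u)=\Pr(E_1+\dots+E_m\le u),\qquad q_0\equiv1,$$

and let $u_m$ solve $q_m(u_m)=1/N$. Thus $q_m$ is the wipe-out law of a perfectly sheltered type with $m$ hosts.

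**Theorem 4.2 (Growing Redundancy).** *Fix $s\ge2$ and $\varepsilon\in(0,1)$. Let $r=r(N)\to\infty$, and let $\alpha=\alpha(N)\in[0,1]$ be arbitrary. Put*

$$\boxed{\ t^\star=\min\Big\{\tau(1-1/s),\ \min_{1\le m\le r}\big[\tau(1-m/r)+u_m\big]\Big\}.\ }\tag{5}$$

*(a) On every regular linear placement, Algorithm 2 has $\Pr(L>(1-\varepsilon)t^\star)\to1$.*

*(b) For every placement of redundancy $r$ and every controller, $\Pr(L>(1+\varepsilon)t^\star)\to0$.*

*Proof outline.* At time $\tau(1-1/s)$ the survivors run out of stacks. At time $\tau(1-m/r)$ the average type has at most about $m$ hosts, whatever the controller has done. From then on, even perfect sheltering gains only about $u_m$. This gives (b). For (a), flagged types are locally sparse, so they can be sheltered simultaneously. The delay before flagging costs a factor $e^{o(r)}$ in probability, while shortening the horizon gains a factor $e^{-\Omega(r)}$. The full proof is in Apps. A.3 and A.4. ∎

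If $\varepsilon\to0$ slowly enough, Lemma A.2 shows that Algorithm 2 endures $(1+o(1))Nx(t^\star)$ failures with probability tending to one.

### 4.2 Minimal Redundancy

We say that a run *outlives the fraction $\varphi$* if $L>\tau(\varphi)$.

**Theorem 4.3 (Minimal Redundancy).** *Fix $s\ge2$, $\alpha\in[0,1]$, $0<\varphi<1-1/s$ and $\delta\in(0,1)$. Put*

$$\boxed{\ r_\varphi=\frac{\ln N}{(1-\varphi)\ln\ln N}\ \text{ if }\alpha=0,\qquad r_\varphi=\frac{\ln N}{\kappa(\varphi)}\ \text{ if }\alpha>0,\ }$$

*where*

$$\kappa(\varphi)=\min_{0\le y<\varphi}(1-y)\ln\frac{1-\alpha y}{\alpha(\varphi-y)}.$$

*If $r\ge(1+\delta)r_\varphi$, then Algorithm 2 with a sufficiently small fixed $\varepsilon$ has $\Pr(L>\tau(\varphi))\to1$ on every regular linear placement. If $r\le(1-\delta)r_\varphi$, this probability tends to zero for every placement and controller.*

The proof evaluates (5) and is in App. A.5. The factor $1-\varphi$ at $\alpha=0$ has a simple source. Shortly before time $\tau(\varphi)$, even a typical type has only about $(1-\varphi)r$ hosts left to shelter.

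## 5 Size and Scope of the Gain

The middle columns below give the limiting gain $C^{-1/r}$ over SPARe's failure count. The last column gives the minimal redundancy for $\varphi=1/2$ and $s\ge3$.

| $\alpha$ | $r=3$ | $r=5$ | $r=10$ | large fixed $r$ | $r_{1/2}$ |
|---|---|---|---|---|---|
| $1$ | 1 | 1 | 1 | 1 | $\log_2N$ |
| $1/2$ | 1.10 | 1.26 | 1.48 | $\to2$ | $\frac12\log_2N$ |
| $0$ | 1.26 | 1.89 | 3.60 | $\sim r/e$ | $2\ln N/\ln\ln N$ |

These are limits as $N\to\infty$, and they are not predictions for $N$ in the hundreds. Three further qualifications apply.

- The affine law (2) is an assumption, and we have not measured $\alpha$. Some failure classes show no clear dependence on utilization (Meza, 2019).
- Our controllers compute each shard once, so every failure of a working group requires a patch compute. SPARe's duplicate computations avoid some patches. We optimize lifetime and redundancy, and make no claim about time-to-train.
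- Rounding may change many stack orders at each failure, although it never transfers a shard between groups.

## 6 Related Works

**Replication under uncontrolled failures.** The closest work is Lee et al. (2026), from which we take the stacked architecture and the endurance question. Ferreira et al. (2011) and Benoit et al. (2019) study process replication. Yu & Gibbons (2007) compare placements under independent failures, and Cidon et al. (2013) reduce data loss by limiting the number of distinct host sets. When all objects are needed, these works favor disjoint blocks of replicas. Such blocks multiply (1) by $r^{1/r}<1.45$, but may need $r$ stacks. In all these models the order of failures is independent of the scheduler.

**Load-dependent failures.** The law $q_m$ is the classical lifetime of one standby system (Barlow & Proschan, 1975). Load-dependent hazards, and the invariance of the total hazard under a linear law, are familiar from fiber-bundle models (Coleman, 1958). Differential RAID distributes wear unevenly to avoid simultaneous failures within an array (Balakrishnan et al., 2010). Our problem couples $N$ overlapping standby systems, in which the spares of one are the working units of others.

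**Techniques.** The scales $(r!)^{1/r}$ and $\ln N/\ln\ln N$ are those of the generalized birthday and occupancy problems (Klamkin & Newman, 1967; Gonnet, 1981). Lemma A.3 adapts the exponent $1/r$ in Finner's (1992) generalized Hölder inequality to controlled failure rates.

## 7 Conclusion

When failure rates are affine in the load, reordering affects how long a run survives as well as how many stacks it needs. Sheltering the hosts of endangered shards is asymptotically optimal for fixed $r\ge3$ with $\alpha\le1/2$. It is also optimal for growing $r$, at every $\alpha$ and every fixed budget $s\ge2$, without changing SPARe's placement. Nonlinear failure laws and the joint optimization with patch computes remain open.

## A Proofs

We realize the failures using independent unit-rate Poisson processes $\Pi_w$ on $[0,\infty)^2$. Group $w$ fails at the first point $(t,\xi)\in\Pi_w$ with $\xi\le h_w(t-)$.

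Given a deterministic rate $\lambda(t)$, group $w$ becomes *marked* at its first point with $\xi\le\lambda(t)$. Marks are independent across groups. As long as all rates have been at most $\lambda$, every failed group is marked.

Two distinct types are *neighbors* if they share a host. We write $o_P$ and $O_P$ for estimates that hold in probability.

### A.1 Three Lemmas

**Lemma A.1.** *Let $m\ge1$ and $u,v>0$.*

*(a) We have*
$$q_m'(u)=\frac{a_1\cdots a_m}{(m-1)!}\,e^{-u}x(u)^{m-1},\qquad e^{-u}\frac{u^m}{m!}\le q_m(u)\le\frac{a_1\cdots a_m}{m!}u^m\le u^m.$$

*(b) If $u\le B$ and $0<\gamma<1$, then $q_m(\gamma u)\le e^B\gamma^{cm}q_m(u)$, where $c=B/(e^B-1)$.*

*(c) If $J\subseteq[m]$ omits at most $d$ indices, where $d\ge1$ is an integer, then*
$$\Pr\Big(\sum_{j\in J}E_j\le u\Big)\le e^v(d/v)^d\,q_m(u+v).$$

*Proof.* (a) The densities $f_m=q_m'$ are determined by $f_1(u)=e^{-u}$ and, for $m\ge2$, by $f_m'=a_m(f_{m-1}-f_m)$ and $f_m(0)=0$. The stated formula satisfies these equations because $x'=1-\alpha x$. The upper bounds follow from $x(u)\le u$ and $a_j\le j$. Since $a_j\ge1$, $q_m(u)$ is at least the probability that a Poisson variable of mean $u$ is at least $m$. This gives the lower bound.

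(b) For $v\le B$ we have $vx'(v)/x(v)=\alpha v/(e^{\alpha v}-1)\ge c$, with value 1 at $\alpha=0$. Hence $x(\gamma v)\le\gamma^cx(v)$. Insert this into $q_m(\gamma u)=\gamma\int_0^uf_m(\gamma v)\,dv$, and use $c\le1$.

(c) By the same Poisson comparison, the omitted variables sum to at most $v$ with probability at least $e^{-v}v^d/d!\ge e^{-v}(v/d)^d$. They are independent of the others. ∎

**Lemma A.2.** *For every controller, $t\le B$ and $\delta>0$,*
$$\Pr\big(L>t,\ k_t/N\le x(t)-\delta\big)\le e^{2B}/(N\delta^2).$$
*For exact controllers and fixed $B$, $\sup_{t\le L\wedge B}|k_t/N-x(t)|=O_P(N^{-1/2})$.*

*Proof.* By (3), $e^{\alpha t}(k_t/N-x(t))$ has nonnegative drift before $L$. The drift is zero for exact controllers. On $[0,B]$ there are at most $N$ jumps, each of size at most $e^B/N$, so the martingale part has variance at most $e^{2B}/N$. Apply the inequalities of Chebyshev and Doob. ∎

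**Lemma A.3.** *Condition on a history up to time $t_0<L$ in which every type of a set $I$ has at most $m$ surviving hosts. Then, for every controller and stack budget,*
$$\Pr(L>t_0+u)\le(1-q_m(u))^{|I|/r}.$$

*Proof.* For $t_0\le t\le t_0+u$, put $g_j(t)=1-q_j(t_0+u-t)$. Then $0=g_0<g_1\le g_2\le\cdots\le1$ and $g_j'=a_j(g_j-g_{j-1})$. Define

$$\Phi_t=\prod_{i\in I}g_{m_i(t)}(t)^{1/r},\qquad d_i=1-\frac{g_{m_i-1}}{g_{m_i}}\in[0,1].$$

Between failures, $\Phi'=(\Phi/r)\sum_{i\in I}a_{m_i}d_i$. A failure of $w$ multiplies $\Phi$ by

$$\prod_{i\in I\cap T_w}(1-d_i)^{1/r}\le1-\frac1r\sum_{i\in I\cap T_w}d_i.$$

This is the AM–GM inequality, with the product padded to $r$ factors by ones. Before $L$, the drift of $\Phi$ is therefore at most $(\Phi/r)\sum_{i\in I}d_i(a_{m_i}-e_i)$, which is nonpositive by (4).

So $\Phi_{t\wedge L}$ is a bounded nonnegative supermartingale. It starts at a value at most $(1-q_m(u))^{|I|/r}$, and it ends at 1 if $L>t_0+u$. ∎

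### A.2 Proof of Theorem 4.1

Put $t_1=zN^{-1/r}$ and $A=a_1\cdots a_{r-1}=C\,(r-1)!$. Constants may depend on $r$ and $z$.

**Part (a).**

*Step 1: two stacks suffice.* Suppose that every cluster has at most $r$ groups and no type is wiped out. A cluster affects only types whose hosts all lie within distance 2 of it. Different clusters therefore affect disjoint sets of types and groups. Unaffected groups have load 1.

Consider a cluster that flags some types. These types have disjoint sets of surviving hosts. Hence sheltered groups have load at most 1, and each flagged type $i$ has exposure exactly $a_{m_i}$. An unflagged type has at most one failed or sheltered host, since two would create a cycle of length 4 or 6. The other loads are thus at most $r/(r-1)\le2$.

Now consider a cluster that flags nothing, and a survivor $w$ affected by it. The sets $H_i\setminus\{w\}$, for $i\in T_w$, are disjoint. Their numbers $f_i\le r-1$ of failed groups therefore sum to at most $r$. Since $(r-f)(1+f)\ge r$ for $0\le f\le r-1$,

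$$\ell_w=\sum_{i\in T_w}\frac1{r-f_i}\le\sum_{i\in T_w}\frac{1+f_i}{r}\le2.$$

*Step 2: wipe-outs are local.* Mark groups at rate $\lambda=2$ until time $t_1$, and cluster the marked groups by the same distance rule. There are $O(N)$ connected sets of $r+1$ groups under this rule. So, with probability $1-O(Nt_1^{r+1})=1-o(1)$, every marked cluster has at most $r$ groups.

On this event, Step 1 and induction over the failures show that all rates stay at most 2. The run can then end by $t_1$ only through the wipe-out of a type $i$ for which $H_i$ is an entire marked cluster.

Let $W_i$ be the event that $i$ is wiped out by $t_1$ when all Poisson points of groups outside $H_i$ are deleted. If $H_i$ is an entire marked cluster, this modified process agrees with the real one on $H_i$ up to time $L\wedge t_1$. Hence

$$\Pr(L>t_1)\ge\Pr(\text{no }W_i\text{ occurs})-o(1).$$

*Step 3: Poisson approximation.* In the modified process, type $i$ loses its hosts at rates $r,a_{r-1},\dots,a_1$. Therefore

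$$\Pr(W_i)\sim rAt_1^r/r!=Cz^r/N.$$

Each $W_i$ is independent of the family of events belonging to the other types that are not its neighbors. In this situation, Theorem 1 of Arratia et al. (1989) gives

$$\Big|\Pr(\text{no }W_i)-e^{-\sum_i\Pr(W_i)}\Big|\le\sum_i\Pr(W_i)^2+\sum_{(i,j)}\big[\Pr(W_i)\Pr(W_j)+\Pr(W_i\cap W_j)\big],$$

where the last sum is over ordered pairs of neighbors. The event $W_i\cap W_j$ requires $2r-1$ specified groups to be marked. The right side is thus $O(1/N+Nt_1^{2r-1})=o(1)$. This proves the tail bound.

Since $\int_0^\infty e^{-Cz^r}dz=C^{-1/r}\Gamma(1+1/r)$, Fatou's lemma gives the bound on $N\,\mathbb EL$. Finally,

$$\mathbb Ek_L\ge\mathbb E\int_0^{L\wedge t_1}(N-k_t)\,dt\ge N\,\mathbb E[L\wedge t_1]-O(Nt_1^2).$$

Letting $N\to\infty$ and then $z\to\infty$ gives the bound on the failure count.

**Part (b).** All rates are at most $r$, so we mark groups at rate $\lambda=r$.

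*Step 1: almost all types have $r$ hosts.* Suppose that at least $N^{1-1/(2r)}$ types have fewer than $r$ hosts. Lemmas A.1(a) and A.3 then give $\Pr(L>t_1)\le\exp(-\Omega(N^{1/(2r)}))$, which proves the tail bound. Otherwise, since $\sum_i|H_i|\le rN$, all but $o(N)$ types have exactly $r$ hosts. Assume this from now on.

*Step 2: weighted counts.* Let $\mathcal H$ be the family of distinct host sets of size $r$. Let $b_H\le r$ be the number of types with host set $H$. When $H$ has $m\ge1$ survivors, its exposure $e_H$ is at least $\alpha m+\beta b_H$. For $1\le j\le r-1$, put

$$c_j(H)=\prod_{m=1}^{r-j}(\alpha m+\beta b_H),\qquad Y_j(t)=\sum_{H\in\mathcal H}c_j(H)\,\mathbf 1\{|H\setminus U_t|\ge j\}.$$

The weights lie between 1 and a constant. Comparison with the marks gives $\mathbb EY_j(t_1)=O(N^{1-j/r})$. The jumps of $Y_j$ are bounded, so its martingale part has variance $O(N^{1-j/r})$. By Doob's inequality, that part is uniformly $o_P(N^{1-j/r})$.

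We claim that $c_1(H)\ge Ab_H$. This is an equality if $b_H=1$. If $b=b_H\ge2$, then $\alpha\le\beta$ by hypothesis, and

$$(\alpha+\beta b)(2\alpha+\beta b)-b\,a_1a_2=(b-1)(\beta^2b-2\alpha^2)\ge0.$$

Both factors occur in $c_1(H)$ because $r\ge3$. Each remaining factor is at least $a_m$, which proves the claim.

*Step 3: drifts.* Let $n_w\le r$ count the types in $T_w$ that have exactly $r$ hosts, all still alive. Uniformly for $t\le t_1$, we have $\sum_w(r-n_w)=o_P(N)$. Using the claim, (3) and $h_w\le r$, the drift of $Y_1$ before $L$ is at least

$$A\sum_{w\in U_t}h_wn_w\ge ArN-o_P(N).$$

For $j\le r-2$, we have $c_j(H)=c_{j+1}(H)(\alpha(r-j)+\beta b_H)$. The drift of $Y_{j+1}$ is therefore

$$\sum_{H:\,|H\setminus U_t|=j}c_{j+1}(H)\,e_H\ \ge\sum_{H:\,|H\setminus U_t|=j}c_j(H)\ \ge\ Y_j(t)-O(Y_{j+1}(t_1)).$$

Induction on $j$ now gives, uniformly for $t\le L\wedge t_1$,

$$Y_j(t)\ge ArN\,t^j/j!-o_P(N^{1-j/r}),\qquad1\le j\le r-1.\tag{6}$$

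*Step 4: the wipe-out rate.* Let $R(t)$ be the total rate of the groups that are the last survivor of some $H\in\mathcal H$. Before $L$, the sets counted by $Y_{r-1}$ have exactly one survivor, whose rate is at least $\alpha+\beta b_H=c_{r-1}(H)$.

If two distinct sets have the same last survivor, then the other groups in their union, of which there are at least $r$, are all marked. The expected number of such pairs arising by $t_1$ is $O(Nt_1^r)=O(1)$. Hence $R(t)\ge Y_{r-1}(t)-O_P(1)$ uniformly for $t<L\wedge t_1$. By (6), on the event $L>t_1$,

$$\int_0^{t_1}R(t)\,dt\ge Cz^r-o_P(1).$$

The run ends at rate at least $R$, so $\mathbf 1\{L>t\}\exp\big(\int_0^tR\big)$ is a supermartingale. It follows that $\Pr(L>t_1)\le e^{-Cz^r}+o(1)$.

*Step 5: expectations.* In any placement, at least $N/(r+1)$ types have at most $r$ hosts. Lemma A.3 gives

$$\Pr(L>t)\le(1-q_r(t))^{N/(r(r+1))}.$$

For $t\le1$, use Lemma A.1(a). For $t\ge1$, use $1-q_r(t)\le(1-q_r(1))^{\lfloor t\rfloor}$. Together they yield $\Pr(N^{1/r}L>z)\le e^{-c\min\{z,z^r\}}$, with $c>0$ depending only on $r$. This bound is integrable, so we may integrate the tail estimate. ∎

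### A.3 Proof of Theorem 4.2(b)

In this subsection and the next, constants depend only on $s$ and $\varepsilon$, and $N$ is large. We first show that

$$\min\{1/2,\,N^{-s/r}\}\le t^\star\le\min\{\ln s,\ 2rN^{-1/r}\}.\tag{7}$$

We have $1/2\le\tau(1-1/s)\le\ln s$. If $t^\star<\tau(1-1/s)$, then the minimizing $m$ in (5) exceeds $r/s$, and $u_m\ge N^{-1/m}\ge N^{-s/r}$ by Lemma A.1(a). This gives the lower bound. Also $t^\star\le u_r$, so $1/N\ge q_r(t^\star)\ge s^{-1}(t^\star/r)^r$. This gives the remaining upper bound.

In particular, $t^\star\ge N^{-o(1)}$. Put $B=2\ln s$, so that $x'\ge e^{-B}$ on $[0,B]$.

Suppose first that $t^\star=\tau(1-1/s)$. Surviving beyond $(1+\varepsilon)t^\star$ requires $k_t/N\le1-1/s$ at that time. By Lemma A.2, this has probability $o(1)$.

Otherwise $t^\star=\tau(1-m/r)+u_m$ for some $m>r/s$. Put $t_0=\tau(1-m/r)+\varepsilon t^\star/2$, and apply Lemma A.2 with $\delta=e^{-B}\varepsilon t^\star/2$. Outside an event of probability $o(1)$, either $L\le t_0$ or $|U_{t_0}|\le mN/r$.

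In the second case, $\sum_im_i(t_0)\le mN$. So at least $N/(r+1)$ types have at most $m$ surviving hosts. Put $u=(1+\varepsilon/2)u_m\le B$. By Lemma A.1(b), $Nq_m(u)\ge e^{\Omega(r)}$. Lemma A.3 bounds the conditional probability of $L>t_0+u$ by

$$\exp\Big(-\frac{Nq_m(u)}{r(r+1)}\Big)=o(1).$$

Since $t_0+u\le(1+\varepsilon)t^\star$, the proof is complete. ∎

### A.4 Proof of Theorem 4.2(a)

Put $t_1=(1-\varepsilon)t^\star$ and $K=\lceil\sqrt r\rceil$. We have $(1+\varepsilon/2)t_1\le(1-\varepsilon/2)t^\star$, and $x'\ge1/s$ on $[0,\tau(1-1/s)]$. Hence, for $t\le t_1$,

$$\pi(t)\ge\frac1s+\frac{\varepsilon}{4s},\qquad 1-\pi(t)\le t^\star.\tag{8}$$

Mark groups on $[0,t_1]$ at rate

$$\lambda(t)=-\pi'(t)/\pi(t)=(1+\varepsilon/2)\big(\alpha+\beta/\pi(t)\big).$$

A group is then unmarked at time $t$ with probability $\pi(t)$.

Call a type *low* if $m_i\le K$. By (8), low types are flagged. A state is *good* if the following conditions hold:

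- **(G1)** Every type has fewer than $K$ flagged neighbors.
- **(G2)** No two low types are neighbors.
- **(G3)** No type is wiped out.

Let $\sigma$ be the first time the state is not good.

*Step 1: good states have valid schedules.* Let $t\le t_1$. By (G1) and linearity, an unflagged type has more than $r\pi(t)-D-K$ unsheltered surviving hosts. Since $D+K=o(r)$, (8) shows that an unsheltered group has load at most

$$\frac{r}{r\pi(t)-D-K}\le\min\Big\{s,\ \frac{1+\varepsilon/2}{\pi(t)}\Big\}.$$

A flagged type that is not low has a surviving host that hosts no other flagged type, again by (G1). So two flagged types can be given to the same group only if both are low, which (G2) excludes. Sheltered groups therefore have load at most 1.

This has three consequences.

- If $\sigma>t_1$, then $L>t_1$.
- Every group that fails by time $\sigma\wedge t_1$ is marked by the time it fails.
- Before $\sigma\wedge t_1$, a flagged type $i$ with no low neighbor has exposure exactly $a_{m_i}$, because no other type is computed on its hosts.

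It remains to prove that $\Pr(\sigma\le t_1)=o(1)$.

*Step 2: flags are locally sparse.* Call a type *suspect* if, at some time $t\le t_1$, it has at most $r\pi(t)-D$ unmarked hosts. Every type flagged by time $\sigma\wedge t_1$ is suspect.

Fix $K$ distinct types. By linearity, each has $n=r-K$ hosts that belong to none of the others. If one of these types is suspect, then at some time $t\le t_1$ at least $n(1-\pi(t))+D/2$ of its $n$ chosen hosts are marked. These $K$ events are independent. Let $p$ be their common probability.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that the empirical distribution function of $n$ independent samples deviates anywhere by $\eta$ or more with probability at most $2e^{-2n\eta^2}$. It gives the first bound below. A union bound and (8) give the second:

$$p\le2e^{-D^2/(2r)},\qquad\quad p\le(rt^\star)^{D/2}\ \text{ if }rt^\star\le1.$$

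The probability that some type has $K$ suspect neighbors is at most $Nr^{2K}p^K$. By (7), $N\le(2r/t^\star)^r$.

- If $t^\star\ge r^{-2}$, this probability is at most $\exp(O(r\ln r)-r^{1.3}/2)=o(1)$.
- If $t^\star<r^{-2}$, it is at most $(t^\star)^{KD/4-2r-K}=o(1)$.

So the probability that (G1) fails at a time $\sigma\le t_1$ is $o(1)$.

*Step 3: a single type.* For $k\in\{0,K\}$, let $A_i^k$ be the event that $m_i$ reaches $k$ by time $\sigma\wedge t_1$, with no neighbor of $i$ becoming low strictly earlier. Let $\mathcal G_i$ be generated by the processes $\Pi_w$ with $w\notin H_i$. Conditioning on $\mathcal G_i$ leaves the Poisson processes of $H_i$ unchanged, so $m_i$ still decreases with intensity $e_i$.

Suppose that $i$ is flagged at time $\rho\le\sigma\wedge t_1$. Put $m=m_i(\rho)$ and $m'=\min\{r,m+D+1\}$. The type was unflagged just before $\rho$, so $m+1\ge r\pi(\rho)-D$. Hence $m>K$ and $m'\ge r\pi(\rho)>r/s$. By the definition of $\pi$,

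$$\rho\ge\frac{\tau(1-m'/r)}{1+\varepsilon/2}\ge(1-\varepsilon)\,\tau(1-m'/r).$$

With (5), this gives $t_1-\rho\le(1-\varepsilon)\bar u$, where $\bar u=\min\{u_{m'},t^\star\}$.

By Step 1, after $\rho$ the count $m_i$ follows the death chain with rates $a_j$, until $\sigma\wedge t_1$ or until a neighbor is low. Put $d=D+1+k$. Given $\mathcal G_i$ and the history up to $\rho$, the probability of $A_i^k$ is at most

$$\Pr\Big(\sum_{j=k+1}^mE_j\le(1-\varepsilon)\bar u\Big)\le e^{\bar u}\Big(\frac{2d}{\varepsilon\bar u}\Big)^{d}q_{m'}\big((1-\varepsilon/2)\bar u\big)\le\bar u^{-d}\,\frac{e^{-2cr}}{N}\tag{9}$$

for a constant $c>0$. The first inequality is Lemma A.1(c). The second uses Lemma A.1(b), $q_{m'}(\bar u)\le1/N$, $m'>r/s$ and $d\ln d=o(r)$.

If $t^\star\ge r^{-2}$, then (7) and $u_{m'}\ge N^{-s/r}$ give $\bar u\ge(2r^3)^{-s}$. Thus $\bar u^{-d}=e^{o(r)}$, and

$$\Pr(A_i^k\mid\mathcal G_i)\le e^{-cr}/N.\tag{10}$$

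If $t^\star<r^{-2}$, then $r-1<r\pi(t)<r$ for $0<t\le t_1$. A type is then flagged exactly when it loses its $(D+1)$-th host, so $m'=r$ and $\bar u=t^\star$. Being flagged by $\sigma\wedge t_1$ requires $D+1$ marked hosts, which has conditional probability at most $(rt^\star)^{D+1}$. Multiplying by (9) gives

$$\Pr(A_i^k\mid\mathcal G_i)\le(t^\star)^{-k}e^{-cr}/N.\tag{11}$$

*Step 4: conditions (G2) and (G3).* Suppose that (G2) holds at time $\sigma\le t_1$ but (G3) fails. Then some $A_i^0$ occurs. By (10) and (11), this has probability at most $e^{-cr}$.

Suppose instead that (G2) fails at time $\sigma\le t_1$. Among the low types that have a low neighbor, choose a type $i$ that became low earliest. Then $A_i^K$ occurs. If $t^\star\ge r^{-2}$, (10) bounds the total probability by $e^{-cr}$.

If $t^\star<r^{-2}$, we also use a low neighbor $j$ of $i$. At least $r-1-K$ groups of $H_j\setminus H_i$ are marked by $t_1$. This event is determined by $\mathcal G_i$ and has probability at most $2^r(t^\star)^{r-1-K}$. By (11), the sum over all pairs $(i,j)$ is at most

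$$r^2\,2^r\,(t^\star)^{r-1-2K}=o(1).$$

Hence $\Pr(\sigma\le t_1)=o(1)$. ∎

### A.5 Proof of Theorem 4.3

For fixed $0<\psi<1-1/s$, put

$$Q(\psi)=\max_{(1-\psi)r<m\le r}q_m\big(\tau(\psi)-\tau(1-m/r)\big).$$

By (5), $t^\star\ge\tau(\psi)$ if and only if $NQ(\psi)\le1$. We estimate $Q$ as $r\to\infty$.

Suppose that $\alpha=0$. For $u\le1$, Lemma A.1(a) gives $e^{-1}u^m/m!\le q_m(u)\le1/m!$. Use the upper bound for all $m$, and the lower bound at $m=\lceil(1-\psi+\eta)r\rceil$ for an arbitrarily small fixed $\eta>0$. This yields

$$-\ln Q(\psi)=(1-\psi+o(1))\,r\ln r.$$

Suppose that $\alpha>0$. The inequality $a_j\ge\alpha j$ gives the lower bound below, and the density in Lemma A.1(a) gives the upper bound:

$$(1-e^{-\alpha u})^m\le q_m(u)\le u\,(em)^{1/\alpha}(1-e^{-\alpha u})^{m-1}.$$

For $y=1-m/r$ and $u=\tau(\psi)-\tau(y)$, we have $1-e^{-\alpha u}=\alpha(\psi-y)/(1-\alpha y)$. Therefore

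$$-\ln Q(\psi)=(\kappa(\psi)+o(1))\,r.$$

The function minimized in $\kappa(\psi)$ is positive and continuous, and it diverges as $y\uparrow\psi$, locally uniformly in $\psi$. So $\kappa$ is positive and continuous.

If $r\ge(1+\delta)r_\varphi$, these estimates give a fixed $\psi\in(\varphi,1-1/s)$ with $NQ(\psi)\le1$ for large $N$. Apply Theorem 4.2(a) with $(1-\varepsilon)\tau(\psi)\ge\tau(\varphi)$.

For the converse, we may take $r=\lfloor(1-\delta)r_\varphi\rfloor$, because redundancy is only an upper bound on storage. There is then a fixed $\psi<\varphi$ with $NQ(\psi)>1$ for large $N$. Apply Theorem 4.2(b) with $(1+\varepsilon)\tau(\psi)\le\tau(\varphi)$. ∎

**The values at $\varphi=1/2$.** For $\alpha=1$, substitute $v=1-y$. The objective becomes $-v\ln(1-1/(2v))$, which decreases in $v$. So $\kappa=\ln2$.

For $\alpha=1/2$ and $0\le y<1/2$,

$$\ln\frac{4-2y}{1-2y}=\ln4+\sum_{n\ge1}\frac{2^n-2^{-n}}{n}\,y^n\ \ge\ \frac{\ln4}{1-y},$$

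because every coefficient in the sum is at least $3/2>\ln4$. Equality holds at $y=0$, so $\kappa=\ln4$.
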